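# The Price of Laziness: Near-Optimal Gradient versus Second-Order Trade-offs in Stochastic Bilevel Optimization with Convex and Weakly Convex Hyper-Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy bilevel algorithms combine many stochastic gradients with few Hessian- and Jacobian-vector products. We determine, up to logarithmic factors, how many products are needed for a given gradient budget. We consider smooth problems with a strongly convex lower level, fixed regularity constants, unrestricted dimension, and two unbiased oracles whose noise cannot be replayed. Let the hyper-objective be $\rho$-weakly convex, let the products have variance $\sigma^2$, and put $K=1+\rho/\epsilon^2$. Reaching hypergradient norm $\epsilon$ requires $\Omega(K\epsilon^{-2})$ gradients, and $\tilde O(K\epsilon^{-4})$ gradients suffice without any product. For a budget $N$ between these thresholds, the optimal number of products is
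$$\tilde\Theta\Big(K\Big[\frac{\sigma^2}{\epsilon^2}+\min\Big\{1+\frac1{\sqrt{\rho+\epsilon^2}},\ \frac{K}{N\epsilon^4}\Big\}\Big]\Big).$$
For a convex hyper-objective and $1\le M\lesssim1/\epsilon$ exact products, this is the product law $NM=\tilde\Theta(\epsilon^{-4})$. A new algorithm, PR-BiO, attains it by using occasional second-order refreshes to make the bias of a first-order estimator behave like variance. When $\rho$ and $\sigma$ are positive constants, the curve collapses to a threshold: every algorithm needs $\Omega(\epsilon^{-4})$ products or $\Omega(\epsilon^{-6})$ gradients. The lower bounds hold for all randomized algorithms.

## 1 Introduction

**1) Background and Motivation:** We study
$$\min_{x}\ \ell(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\tag{1}$$
with upper-level (UL) objective $f$ and strongly convex lower-level (LL) objective $g$. The hypergradient is
$$\nabla\ell(x)=\nabla_xf+\nabla^2_{xy}g\;z^*,\qquad z^*=-[\nabla^2_{yy}g]^{-1}\nabla_yf,\tag{2}$$
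with all derivatives taken at $(x,y^*(x))$.

Two ways of reaching $\|\nabla\ell\|\le\epsilon$ are well understood. With stochastic Hessian-vector and Jacobian-vector products (HVPs and JVPs), $O(\epsilon^{-4})$ oracle calls suffice. With stochastic gradients alone, the optimal order is $\epsilon^{-6}$.

SO-Lazy-BiO [1] works between these extremes by refreshing its products once every $P$ iterations. Its stated complexity is $O(P\epsilon^{-4})$ gradients and $O(\epsilon^{-4})$ products. (That paper measures the squared norm, so its $\epsilon$ is our $\epsilon^2$.) The product count does not decrease with $P$, so the result does not say how much laziness can save.

**2) Technical Challenges:** Gradients give a cheap hypergradient estimate only if we accept a bias $\delta\gg\epsilon$. A refresh measures this bias at one point, but the measurement can be wrong by $\epsilon$ after a move of length $\epsilon$. A useful lazy method must therefore do more than reuse a stale correction. A lower bound has a different difficulty: it must hide each piece of information from two oracles at different rates, while keeping $\ell$ convex or nearly so.

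> **(Q)**: Given $N$ stochastic gradients, what is the smallest number $M$ of second-order evaluations with which Problem (1) can be solved?

We answer (Q) up to logarithms under Assumptions 5.1–5.4. The answer depends on the weak-convexity modulus $\rho$ of $\ell$ and on the variance $\sigma^2$ of the products. Three special cases are:

| $\rho$ | $\sigma$ | Gradient budget | Optimal $M$ |
|---|---|---|---|
| $0$ (convex) | $0$ | $\epsilon^{-2}\lesssim N\lesssim\epsilon^{-4}$ | $\min\{\epsilon^{-1},\ \epsilon^{-4}/N\}$ |
| $\epsilon$ | $0$ | $\epsilon^{-3}\lesssim N\lesssim\epsilon^{-5}$ | $\min\{\epsilon^{-3/2},\ \epsilon^{-6}/N\}$ |
| $\Theta(1)$ | $\Theta(1)$ | $\epsilon^{-4}\lesssim N\lesssim\epsilon^{-6}$ | $\epsilon^{-4}$ |

Our contributions are the following.

- We give an algorithm, PR-BiO (Proximal Refresh Bilevel Optimization), that exchanges refreshes for gradients along $NM=\tilde O(K^2\epsilon^{-4})$. The exchange is available when $\rho\ll1$ and the products are accurate, for example when each is a large minibatch counted as one call. It can be polynomially cheaper than both first-order methods and methods that minimize the gradient count.

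- We prove a matching lower bound for all randomized algorithms, even if each second-order call returns the whole Hessian of $g$. For general nonconvex $\ell$ and constant noise, no schedule uses $o(\epsilon^{-4})$ products unless it uses $\Omega(\epsilon^{-6})$ gradients.

- We obtain the corresponding characterization for $\epsilon$-suboptimality of a convex hyper-objective. In particular, its fully first-order complexity is $\tilde\Theta(\epsilon^{-4})$.

We treat the LL condition number as a constant. The lower bounds use separate gradient and product oracles with fresh noise. They do not cover algorithms that exploit a common sample function behind the two oracles.

## 2 Related Work

① **AID-Based Bilevel Optimization:** Finite-time guarantees for approximate implicit differentiation (AID), with convex or nonconvex $\ell$, begin with Ghadimi and Wang [2]. AmIGO, SOBA and MA-SOBA [3–5] use $O(\epsilon^{-4})$ gradients and products. The question of reducing the second count alone is taken from [1].

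② **Hessian/Jacobian-Free Bilevel Optimization:** Our cheap estimator is the penalty estimator of Kwon et al. [6], which leads to $\tilde O(\epsilon^{-6})$ complexity [7, 8]. An $\Omega(\epsilon^{-6})$ bound was proved for a $y^*$-aware oracle in [8], and recently for standard oracles in [9–11]. These works treat $M=0$, and [9–11] also track condition numbers. Our lower bound recovers their exponent of $\epsilon$ at $M=0$ and $\rho=\Theta(1)$.

③ **Other Uses of Infrequent Evaluations:** Lazy Hessians and gradient–Hessian trade-offs have been studied for deterministic single-level problems [12–14] and for second-order bilevel methods [15]. There, Hessians speed up the outer iteration. Here they provide an accurate first derivative of $\ell$.

④ **Sources of Our Techniques:** The algorithm uses multilevel debiasing [16], recursive regularization [17, 18] and a hybrid proximal extragradient step [19]. Solving proximal problems with a cheap proxy is familiar from [20, 21], where the proxy's Hessian is assumed close to the true one. Our proxy has no such guarantee.

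The hard function modifies the chain of Carmon et al. [22] so that its links have bounded force. Bernoulli oracles, smooth gates and random rotations follow Arjevani et al. [23]. A scalar LL variable that is informative only in a narrow window goes back to [8].

## 3 Preliminaries

Throughout, $L$ is the Lipschitz constant of $\nabla\ell$, and
$$\bar\rho=\rho+\epsilon^2,\qquad K=\bar\rho/\epsilon^2,\qquad\bar\theta=1+\bar\rho^{-1/2}.$$
Constants $c,C>0$ depend only on the regularity constant $A$ of Section 5.1. The notation $\tilde O$ also hides powers of $\log(1/\epsilon)$. MSE means mean squared error.

**1) Two Hypergradient Estimators:** For $\delta\in[\epsilon^2,1]$, Lemma A.2 constructs the following estimators of $\nabla\ell(x)$. Costs are in expectation.

| Estimator | Bias | MSE | Gradients | Products |
|---|---|---|---|---|
| $\mathrm{Cheap}_\delta$ | $\le\delta/8$ | $\tilde O(\delta^{-2})$ | $\tilde O(1)$ | $0$ |
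| $\mathrm{Refresh}_\delta$ | $\le\epsilon^2$ | $\tilde O(\delta^2)$ | $\tilde O(\delta^{-2})$ | $\tilde O(1+\sigma^2/\delta^2)$ |

**2) Proximal Subproblems:** For a center $\bar x$ and $\lambda\ge2\bar\rho$, let
$$\phi_{\bar x,\lambda}(x)=\ell(x)+\tfrac\lambda2\|x-\bar x\|^2 .$$
This function is $\lambda/2$-strongly convex and $(L+\lambda)$-smooth. An *$a$-solver* is a randomized routine that, given any such $(\bar x,\lambda)$, returns $x$ with
$$\mathbb E\|x-\arg\min\phi_{\bar x,\lambda}\|^2\le a^2/\lambda^2 .$$
The accelerated gradient method, denoted Acc, is an $a$-solver when its estimator has bias at most $a/8$ (Lemma B.1).

## 4 The PR-BiO Algorithm

Let
$$J=\Big\lceil\log_2\Big(1+\frac{L}{2\bar\rho}\Big)\Big\rceil,\qquad a=\frac{\epsilon}{16(3J+1)},\qquad K'=\lceil256AK\rceil.$$
A parameter $\theta\in[1,\bar\theta]$ selects a point on the trade-off curve. It sets the tolerated bias $\delta=\epsilon\sqrt\theta$ and an integer $m=\tilde O(\theta)$, specified in Lemma B.3.

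---

**Algorithm 1** PR-BiO.

**Main loop.** Set $x^0=0$ and $x^{k+1}=\mathrm{Polish}(\mathcal S;x^k,2\bar\rho)$ for $0\le k<K'$. Return a uniformly random element of $x^1,\dots,x^{K'}$. The solver $\mathcal S$ is one of:

- **Option F (first-order):** Acc with $\mathrm{Cheap}_a$.
- **Option L (lazy):** the routine Lazy below.
- **Option E (eager):** Acc with $\mathrm{Refresh}_\delta$ and $\theta=\bar\theta$.

**Polish**$(\mathcal S;\bar x,\lambda)$. Set $\bar x_0=\bar x$. For $j=0,\dots,J$, compute $x_j=\mathcal S(\bar x_j,2^j\lambda)$ and $\bar x_{j+1}=(\bar x_j+x_j)/2$. Return $x_J$.

**Lazy**$(\bar x,\lambda)$. Let $\mathcal S_\delta$ be the $\delta$-solver Acc with $\mathrm{Cheap}_\delta$. Set $\mu=\lambda/2$, $\tau=m\mu$ and $w=\bar x$. Repeat $\tilde O(m)$ times:

1. $x\leftarrow\mathrm{Polish}\big(\mathcal S_\delta;\ \frac{\lambda\bar x+\tau w}{\lambda+\tau},\ \lambda+\tau\big)$  ▷ gradients only
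2. $r\leftarrow\mathrm{Refresh}_\delta(x)+\lambda(x-\bar x)+\tau(x-w)$  ▷ one refresh
3. $w\leftarrow x-r/(\tau+\mu)$

Return $w$.

---

Step 1 finds a proximal point whose residual is of order $\delta$, which is as accurate as the biased estimator allows. Step 2 measures that residual, and Step 3 corrects for it. After the correction, the residual enters the error recursion only through $\|r\|^2$, as variance does in SGD. Thus $m$ refreshes reduce its effect from $\delta$ to $\delta/\sqrt m$.

## 5 Theoretical Performance Analysis

### 5.1 Assumptions

Fix a constant $A\ge2$.

**Assumption 5.1** (UL Objective). $\nabla f$ is $A$-Lipschitz, $\|\nabla_yf(x,y^*(x))\|\le A$ for all $x$, and $\ell(0)-\inf\ell\le A$.

**Assumption 5.2** (LL Objective). $g(x,\cdot)$ is $1/A$-strongly convex, $\nabla g$ and $\nabla^2g$ are $A$-Lipschitz, and $\|y^*(0)\|\le A$.

It follows that $y^*$ is Lipschitz and that $z^*$ is bounded and Lipschitz. By (2), $\nabla\ell$ is then $L$-Lipschitz for some $L=L(A)$, as in [2].

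**Assumption 5.3** (Curvature). $\ell+\frac\rho2\|\cdot\|^2$ is convex for a known $\rho\in[0,L]$.

The choice $\rho=L$ imposes no restriction, and $\rho=0$ means that $\ell$ is convex.

**Assumption 5.4** (Oracles). A *gradient call* at $(x,y)$ returns unbiased estimates of $\nabla f$ and $\nabla g$ with variance at most $A$. A *second-order call* at $(x,y,z)$ returns an unbiased estimate of $\nabla^2_{yy}g\,z$ or $\nabla^2_{xy}g\,z$ with variance at most $\sigma^2\|z\|^2$, for a known $\sigma\ge0$. Every call uses fresh randomness.

**Definition 5.5** (Achievable Budgets). The pair $(N,M)$ is *achievable* if some randomized algorithm, with at most $N$ gradient calls and $M$ second-order calls, returns $x$ satisfying $\|\nabla\ell(x)\|\le\epsilon$ with probability at least $2/3$. This must hold in all dimensions and for all problems and oracles satisfying Assumptions 5.1–5.4.

### 5.2 Main Results

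All results assume that $\epsilon$ is below a constant depending only on $A$.

**Theorem 5.6** (Complexity of PR-BiO). *Under Assumptions 5.1–5.4, the following budgets are achievable:*

| Option | $N$ | $M$ |
|---|---|---|
| F | $\tilde O(K\epsilon^{-4})$ | $0$ |
| L, any $\theta\in[1,\bar\theta]$ | $\tilde O(K\epsilon^{-4}/\theta)$ | $\tilde O(K(\theta+\sigma^2\epsilon^{-2}))$ |
| E | $\tilde O(K\epsilon^{-2})$ | $\tilde O(K(\bar\theta+\sigma^2\epsilon^{-2}))$ |

**Theorem 5.7** (Lower Bound). *There is $c>0$ such that every achievable pair has $N\ge cK\epsilon^{-2}$. If also $N\le cK\epsilon^{-4}$, then*
$$M\ \ge\ cK\Big[\frac{\sigma^2}{\epsilon^2}+\min\Big\{\bar\theta,\ \frac K{N\epsilon^4}\Big\}\Big].\tag{3}$$
*This holds with a scalar LL variable and UL dimension polynomial in $N$, $M$ and $1/\epsilon$. It remains true if a second-order call returns an unbiased estimate of the whole matrix $\nabla^2g$ with operator-norm MSE at most $\sigma^2$.*

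The proofs are in Appendices B and C.

**Corollary 5.8** (Optimal Trade-off). *If $N$ lies between the gradient budget of Option E and $cK\epsilon^{-4}$, the least achievable $M$ equals the right side of (3) up to logarithmic factors.*

*Proof.* Choose $\theta=\tilde\Theta(K\epsilon^{-4}/N)$ so that the gradient bound of Option L is at most $N$. Use Option L if $\theta\le\bar\theta$, and Option E otherwise. ∎

A minibatch of products at one point is a single call with smaller variance. Theorem 5.7 with $\sigma=0$ therefore bounds the number of minibatches, whatever their size. Options L and E use $\tilde O(K\theta)$ minibatches. In the range of Corollary 5.8, PR-BiO is thus near-optimal both in how often it refreshes and in how many second-order samples it draws.

**Corollary 5.9** (Optimal Total Cost). *If $\sigma=0$ and a second-order call costs $\chi\ge1$ gradient calls, then the least achievable value of $N+\chi M$ is*
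$$\tilde\Theta\big(K\min\{\epsilon^{-4},\ \sqrt\chi\,\epsilon^{-2},\ \epsilon^{-2}+\chi\bar\theta\}\big).$$

*Proof.* By Theorem 5.7, an achievable pair satisfies $N\gtrsim K\epsilon^{-4}$, or $NM\gtrsim K^2\epsilon^{-4}$, or both $N\gtrsim K\epsilon^{-2}$ and $M\gtrsim K\bar\theta$. This gives the lower bound.

Options F and E attain the first and third terms. Option L attains the second with $\theta=\epsilon^{-2}\chi^{-1/2}$. If this $\theta$ lies outside $[1,\bar\theta]$, another term is at most twice the second. ∎

For example, take $\rho=0$ and $\chi=\epsilon^{-3}$. Option L costs $\tilde O(\epsilon^{-7/2})$. Every first-order method, and every method with $\tilde O(\epsilon^{-2})$ gradients, costs $\Omega(\epsilon^{-4})$.

### 5.3 Performance in Function Value

**Theorem 5.10** (Convex Hyper-Objectives). *Suppose in addition that $\rho=0$ and that $\ell$ has a minimizer of norm at most $1$. Replace the goal in Definition 5.5 by $\ell(x)-\min\ell\le\epsilon$. Then Theorems 5.6 and 5.7 hold with $K=1$ and $\bar\theta=\epsilon^{-1/2}$.*

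The proof is in Appendix D.

## 6 Conclusion

In the fresh-noise oracle model, we determined up to logarithms which pairs of gradient and second-order budgets suffice for stochastic bilevel optimization. Accurate refreshes and gradients can be exchanged in inverse proportion over a range of multiplicative width $\bar\theta$. This range is polynomial in $1/\epsilon$ for convex hyper-objectives and shrinks to a constant for general nonconvex ones. The dependence on the LL condition number and the effect of replayable samples are not addressed here.

## References

[1] Anonymous. SO-Lazy-BiO: Accelerating bilevel optimization with reduced second-order information computation. Manuscript.

[2] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. 2018.

[3] M. Arbel, J. Mairal. Amortized implicit differentiation for stochastic bilevel optimization. ICLR 2022.

[4] M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS 2022.

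[5] X. Chen, T. Xiao, K. Balasubramanian. Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. arXiv:2306.12067.

[6] J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. ICML 2023.

[7] L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. arXiv:2306.14853.

[8] J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101.

[9] Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.

[10] L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.

[11] H. Zhang et al. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633.

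[12] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML 2023.

[13] X. Zhang, L. Chen, C. Liu, J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222.

[14] W. Wu et al. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208.

[15] S. Yang, C. Liu, L. Chen, J. C. S. Lui. Second-order bilevel optimization with accelerated convergence rates. arXiv:2605.06431.

[16] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS 2021.

[17] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS 2018.

[18] D. Foster et al. The complexity of making the gradient small in stochastic convex optimization. COLT 2019.

[19] M. Solodov, B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Analysis, 1999.

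[20] D. Kovalev et al. Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS 2022.

[21] B. Woodworth, K. Mishchenko, F. Bach. Two losses are better than one: Faster optimization using a cheaper proxy. ICML 2023.

[22] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II: First-order methods. Mathematical Programming, 2021.

[23] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

## A Supporting Lemmas

In Appendix A and Sections B.1–B.3, iteration counts and oracle costs may also hide factors $\log(2+\|x\|)$, where $x$ is a query point or center. The error bounds contain no such factors. Section B.4 removes them from the costs.

**Lemma A.1** (Multilevel Debiasing; cf. [16]). *Suppose that for $0\le j\le j_0$ we can draw $Z_j$ with $\mathbb E\|Z_j-z\|^2\le v2^{-j}$ at cost at most $2^jb$. Then there is an estimator of $z$ with bias at most $\sqrt{v2^{-j_0}}$, MSE at most $(1+3j_0)^2v$, and expected cost at most $(1+2j_0)b$. The cost bound applies to each oracle separately.*

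*Proof.* Take $Z_0+\sum_{j=1}^{j_0}2^jI_j(Z_j-Z'_{j-1})$, where $I_j\sim\mathrm{Bernoulli}(2^{-j})$, $Z'_j$ is a copy of $Z_j$, and all draws are independent. Its mean is $\mathbb EZ_{j_0}$. Each summand has $L^2$ norm at most $(1+\sqrt2)\sqrt v$. A summand is computed only when $I_j=1$, so its expected cost is at most $2b$. ∎

**Lemma A.2.** *The two estimators of Section 3 exist.*

*Proof.* Consider a function whose strong convexity, smoothness and gradient variance are of constant order. SGD with a small step $h$ has MSE at most $(1-ch)^tD^2+Ch$ after $t$ steps, where $D$ is the initial distance to the minimizer. For the LL problems below, starting at $0$ gives $D\le C(1+\|x\|)$. Hence MSE $\omega$ costs $\tilde O(1/\omega)$ gradients.

*The cheap estimator.* For $\eta\le1/(2A^2)$, the function $g+\eta f$ is $1/(2A)$-strongly convex in $y$. Write its minimizer as $y_\eta=y^*+\Delta$. Then $\|\Delta\|\le2A^2\eta$, and its optimality condition reads
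$$0=\nabla^2_{yy}g(x,y^*)\Delta+\eta\nabla_yf(x,y^*)+O(\eta^2).$$
Thus $\Delta/\eta=z^*+O(\eta)$, and
$$D_\eta:=\nabla_xf(x,y^*)+\frac{\nabla_xg(x,y_\eta)-\nabla_xg(x,y^*)}\eta=\nabla\ell(x)+O(\eta).$$
Choose $\eta=c\delta$ so that the error is at most $\delta/16$.

To draw $Z_j$, estimate $y^*$ and $y_\eta$ to MSE $2^{-j}$ and replace each gradient in $D_\eta$ by an average of $2^j$ samples. This costs $\tilde O(2^j)$ and gives $\mathbb E\|Z_j-D_\eta\|^2\le C\delta^{-2}2^{-j}$. Apply Lemma A.1 with $j_0=O(\log(1/\epsilon))$ large enough to make the added bias at most $\delta/16$.

*The refresh estimator.* Put $\omega=\delta^22^{-j}\le1$. With $\tilde O(1/\omega)$ gradients, compute estimates $\hat y,b_x,b_y$ of $y^*$, $\nabla_xf(x,y^*)$ and $\nabla_yf(x,y^*)$, each with MSE $O(\omega)$. Let $H=\nabla^2_{yy}g(x,\hat y)$ and $\bar z=-H^{-1}b_y$. Since $z^*$ is bounded,
$$\|\bar z-z^*\|\le A\|Hz^*+b_y\|\le C\|\hat y-y^*\|+A\|b_y-\nabla_yf(x,y^*)\|.$$
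So $\mathbb E\|\bar z-z^*\|^2\le C\omega$ and $\mathbb E\|\bar z\|^2\le C$.

Starting from $z=0$, iterate $z^+=z-h(\widehat{Hz}+b_y)$ with $h=1/(4A)$, averaging $\lceil1+\sigma^2/\omega\rceil$ products per step. Conditionally on $\hat y,b_y,z$,
$$\mathbb E\|z^+-\bar z\|^2\le\Big(1-\frac hA\Big)\|z-\bar z\|^2+h^2\omega\|z\|^2\le\Big(1-\frac h{2A}\Big)\|z-\bar z\|^2+2h^2\omega\|\bar z\|^2 .$$
After $O(\log(2/\omega))$ steps, $\mathbb E\|z-z^*\|^2\le C\omega$.

Let $Z_j$ be $b_x$ plus an average of the same number of JVPs at $(x,\hat y,z)$. As $\nabla^2_{xy}g$ is bounded and Lipschitz, (2) gives $\mathbb E\|Z_j-\nabla\ell(x)\|^2\le C\delta^22^{-j}$. Apply Lemma A.1 with $j_0=O(\log(1/\epsilon))$. ∎

## B Theoretical Analysis of PR-BiO

In Lemmas B.1–B.3, $\phi=\phi_{\bar x,\lambda}$, $\mu=\lambda/2$ and $x^*=\arg\min\phi$. Note that
$$\mu\|\bar x-x^*\|\le\|\nabla\ell(\bar x)\|\le\sqrt{2LA}+L\|\bar x\|.\tag{4}$$

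### B.1 Descent for the Accelerated Solver

**Lemma B.1.** *Let $\epsilon^2\le b\le1$. Given an estimator of $\nabla\ell$ with bias $\nu\le b/8$ and MSE at most $v$, Acc is a $b$-solver that uses $\tilde O(\bar\theta+v/b^2)$ estimates.*

*Proof.* Let $q=\min\{\sqrt{\mu/(L+\lambda)},\,b^2/(64v)\}$ and $h=q^2/\mu\le1/(L+\lambda)$. Acc starts at $x=w=\bar x$ and iterates
$$p=\frac{x+qw}{1+q},\qquad x^+=p-h(G+\xi),\qquad w^+=(1-q)w+qp-\frac q\mu(G+\xi).$$
Here $G=\nabla\phi(p)$ and $\xi$ is the estimation error. Define
$$E=\phi(x)-\phi(x^*)+\tfrac\mu2\|w-x^*\|^2,\qquad e=(1-q)w+qp-x^*,\qquad\tilde e=e-\tfrac q\mu G .$$
Smoothness gives $\phi(x^+)\le\phi(p)-\frac h2\|G\|^2+\frac h2\|\xi\|^2$. Hence $E^+\le E'-q\langle\xi,\tilde e\rangle+h\|\xi\|^2$, where
$$E':=\Big[\phi(p)-\phi(x^*)-\tfrac h2\|G\|^2\Big]+\tfrac\mu2\|\tilde e\|^2=\phi(p)-\phi(x^*)-q\langle G,e\rangle+\tfrac\mu2\|e\|^2 .$$
We have
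$$qe=(1-q)(p-x)+q(p-x^*),\qquad\|e\|^2\le(1-q)\|w-x^*\|^2+q\|p-x^*\|^2.$$
Strong convexity therefore gives $E'\le(1-q)E$. The bracket in $E'$ is nonnegative, so $\frac\mu2\|\tilde e\|^2\le E$. Using $\nu\|\tilde e\|\le\frac\mu4\|\tilde e\|^2+\nu^2/\mu$, we get
$$\mathbb E[E^+\mid x,w]\le(1-q/2)E+q(\nu^2+qv)/\mu .$$
Initially $E\le\|\nabla\ell(\bar x)\|^2/\mu$. After $t$ steps,
$$\lambda^2\,\mathbb E\|w-x^*\|^2\le8(1-q/2)^t\|\nabla\ell(\bar x)\|^2+16(\nu^2+qv).$$
The last term is at most $b^2/2$. By (4), it suffices to return $w$ after $\tilde O(1/q)$ steps. ∎

### B.2 From Distance to Gradient Norm

**Lemma B.2** (cf. [17, 18]). *If $\mathcal S$ is a $b$-solver, the output $x_J$ of $\mathrm{Polish}(\mathcal S;\bar x,\lambda)$ satisfies $\mathbb E\|\nabla\phi(x_J)\|^2\le(3J+1)^2b^2$.*

*Proof.* Put $\lambda_j=2^j\lambda$ and $\phi_j=\phi_{\bar x_j,\lambda_j}$, with minimizer $x_j^*$. Up to a constant, $\phi_{j+1}=\phi_j+\frac{\lambda_j}2\|\cdot-x_j\|^2$.

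The proximal map of $\phi_j$ is nonexpansive and fixes $x_j^*$, so $\|x_{j+1}^*-x_j^*\|\le\|x_j-x_j^*\|$. The right side has $L^2$ norm at most $b/\lambda_j$. Summing a geometric series gives $\|x_J^*-x_j\|_{L^2}\le3b/\lambda_j$.

Optimality of $x_J^*$ gives $\nabla\phi(x_J^*)=-\sum_{j<J}\lambda_j(x_J^*-x_j)$, whose $L^2$ norm is at most $3Jb$. Replacing $x_J^*$ by $x_J$ adds at most $(L+\lambda)b/\lambda_J\le b$. ∎

### B.3 Descent for the Lazy Solver

Let $v=\tilde O(\delta^2)$ be the MSE bound of $\mathrm{Refresh}_\delta$, and put $V=2(3J+1)^2\delta^2+2v$.

**Lemma B.3.** *With $m=\lceil16V/a^2\rceil=\tilde O(\theta)$, Lazy is an $a$-solver. In expectation it uses $\tilde O(\epsilon^{-4}/\theta)$ gradients and $\tilde O(\theta+\sigma^2\epsilon^{-2})$ products.*

*Proof.* Up to a constant, Step 1 polishes $\phi+\frac\tau2\|\cdot-w\|^2$. Step 2 computes
$$r=\nabla\phi(x)+\tau(x-w)+\xi,$$
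where $\xi$ is the refresh error. By Lemma B.2, $\mathbb E\|r\|^2\le V$. Strong convexity gives
$$2\langle r,x-x^*\rangle\ge2\mu\|x-x^*\|^2+\tau\big(\|x-x^*\|^2-\|w-x^*\|^2\big)+2\langle\xi,x-x^*\rangle .$$
Expanding the square in Step 3, we obtain
$$(\tau+\mu)\|w^+-x^*\|^2\le\tau\|w-x^*\|^2-\mu\|x-x^*\|^2-2\langle\xi,x-x^*\rangle+\frac{\|r\|^2}{\tau+\mu}.$$
Given the past and $x$, the mean of $\xi$ has norm at most $\epsilon^2\le a/8$. The two middle terms therefore contribute at most $a^2/(64\mu)$ in expectation. After $t$ repetitions,
$$\mathbb E\|w-x^*\|^2\le\Big(\frac m{m+1}\Big)^t\|\bar x-x^*\|^2+\frac4{\lambda^2}\Big(\frac{a^2}{64}+\frac V{m+1}\Big).$$
The last term is at most $a^2/(2\lambda^2)$. By (4), $t=\tilde O(m)$ suffices.

By Lemma B.1, Step 1 costs $\tilde O(\bar\theta+\delta^{-4})$ gradients. This is $\tilde O(\delta^{-4})$, because $\bar\theta\le2/\epsilon$ and $\delta^2\le2\epsilon$. Step 2 costs $\tilde O(\delta^{-2})$ gradients and $\tilde O(1+\sigma^2/\delta^2)$ products. Multiply by $\tilde O(\theta)$ and substitute $\delta^2=\epsilon^2\theta$. ∎

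### B.4 Proof of Theorem 5.6

**Accuracy.** In every option, $\mathcal S$ is an $a$-solver. Put
$$\Delta_k=x^{k+1}-x^k,\qquad e_k=\nabla\ell(x^{k+1})+2\bar\rho\Delta_k.$$
Lemma B.2 gives $\mathbb E\|e_k\|^2\le\epsilon^2/256$. By weak convexity,
$$\ell(x^k)-\ell(x^{k+1})\ge-\langle e_k,\Delta_k\rangle+\tfrac32\bar\rho\|\Delta_k\|^2\ge\bar\rho\|\Delta_k\|^2-\frac{\|e_k\|^2}{2\bar\rho}.\tag{5}$$
Therefore
$$\|\nabla\ell(x^{k+1})\|^2\le2\|e_k\|^2+8\bar\rho^2\|\Delta_k\|^2\le6\|e_k\|^2+8\bar\rho\big(\ell(x^k)-\ell(x^{k+1})\big).$$
Averaging over $k$ shows that the output has $\mathbb E\|\nabla\ell\|^2\le\epsilon^2/16$. It fails with probability at most $1/16$.

**Cost.** There are $\tilde O(K)$ calls to $\mathcal S$. Lemma B.3 gives their cost in Option L. In Option F, Lemma B.1 gives $\tilde O(\epsilon^{-4})$ gradients per call. In Option E it gives $\tilde O(\bar\theta)$ refreshes per call, hence $\tilde O(\epsilon^{-2})$ gradients and $\tilde O(\bar\theta+\sigma^2\epsilon^{-2})$ products.

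**Hard budgets.** By (4) and the recursions in Lemmas B.1–B.3, each iterate or center produced directly by a routine has conditional $L^2$ norm at most $\epsilon^{-O(1)}(1+\|\bar x\|)$, where $\bar x$ is the routine's input. Summing (5) gives $\|x^k\|_{L^2}\le\epsilon^{-O(1)}$. The routines are nested to constant depth, so every UL point has $L^2$ norm $\epsilon^{-O(1)}$. These bounds remain valid if the contracting loops run longer.

Replace $\|x\|$ by $\max\{R_0,\|x\|\}$ in all logarithmic iteration counts. Until some point leaves the ball of radius $R_0$, the UL loops have deterministic lengths and generate at most $\epsilon^{-O(1)}(\log R_0)^{O(1)}$ points. For $R_0=\epsilon^{-C}$ with $C$ large, Chebyshev's inequality and a union bound show that the ball is left with probability at most $1/20$.

Abort if this happens, or if either oracle count would exceed $20$ times its expected bound. The total failure probability is at most $1/16+3/20<1/3$. ∎

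## C Proof of the Lower Bound

We build a chain in which finding the next direction requires observing a single small term. That term is placed in the LL problem, where its gradient has size $s^2$ and its Hessian has size $s$, for $s=\epsilon\sqrt T$. Varying the integer $T$ traces the trade-off curve.

Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,1]$ and $S=1$ on $[2,\infty)$.

### C.1 A Chain with Bounded Link Forces

For integers $n\ge T\ge1$ and $u\in\mathbb R^n$, set $u_0=7$ and
$$\Lambda(t)=30\int_0^{Tt}S,\qquad W(t)=22\int_0^tS,\qquad F(u)=\sum_{i=1}^n\big[\Lambda(u_{i-1}-u_i)-W(u_i)\big].$$
The *convex version* has $n=T$ and $W=0$. In both versions let $\Phi(u)=F(u)+\frac12\|u\|^2$. Directly from the definitions,
$$\|\nabla F\|\le CT\sqrt n,\qquad-CI\preceq\nabla^2F\preceq CT^2I,\qquad\Phi(0)\le210T,\qquad\Phi\ge-242n.\tag{6}$$
In the convex version $\nabla^2F\succeq0$.

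**Lemma C.1.** *If $u_n\le2$, then $\|\nabla\Phi(u)\|\ge\sqrt T$.*

*Proof.* Let $p_i=\Lambda'(u_{i-1}-u_i)\in[0,30T]$ and $p_{n+1}=0$. Then
$$\partial_i\Phi=p_{i+1}-p_i+u_i-W'(u_i).$$

*Case 1: some $i$ has $u_i\le6$ and $u_{i-1}-u_i\ge2/T$.* Then $p_i=30T$. Let $k\ge i$ be the first index with $p_{k+1}=0$, and put $q=k-i+1$. For $i<j\le k$ we have $p_j>0$, so $u_j<u_{j-1}-1/T$. Since $W'\ge0$,
$$\sum_{j=i}^k\partial_j\Phi\le-30T+6q-\frac{q(q-1)}{2T}\le-T-q .$$
The last step uses $7.5q-q^2/(2T)\le29T$. By Cauchy–Schwarz, $\|\nabla\Phi\|\ge(T+q)/\sqrt q\ge\sqrt T$.

*Case 2: there is no such $i$.* Let $i_1$ be the first index with $u_{i_1}\le2$, and let $i_0$ be the last earlier index with $u_{i_0}>6$. Between them the sequence drops by more than $4$, in steps smaller than $2/T$. So the number $q$ of indices strictly between $i_0$ and $i_1$ is at least $2T$.

This is impossible in the convex version. In the other version these coordinates lie in $(2,6]$, where $W'=22$. Their partial derivatives sum to at most $30T-16q\le-q$. Hence $\|\nabla\Phi\|\ge\sqrt q\ge\sqrt T$. ∎

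### C.2 Isolating the Informative Term

For $0<\tau\le1/(8T)$, let $\psi(t)=tS(|t|/\tau)$ and define
$$h_i(u)=\Lambda(u_{i-1}-u_i)-\Lambda(u_{i-1}-\psi(u_i)),$$
$$\Gamma_i(u)=1-S\Big(1+\sum_{j>i}S(4Tu_j)\Big),\qquad B=\sum_{i=1}^n\Gamma_ih_i .$$

**Lemma C.2.**

*(a) For $0\le k\le3$, $\|D^kB\|\le CT\tau^{1-k}$ in operator norm.*

*(b) On the open set where $|u_j|<\tau$ for all $j>k$, the function $F-B$ depends only on $u_1,\dots,u_k$, and $B$ depends only on $u_1,\dots,u_{k+1}$.*

*Proof.* (a) On the support of $\Gamma_ih_i$ we have $|u_i|\le2\tau\le1/(4T)$ and $u_{i-1}\ge1/T-2\tau\ge3/(4T)$. We also have $u_j\le1/(2T)$ for all $j>i$. These supports are pairwise disjoint, so it suffices to bound one term.

We have $|t-\psi(t)|\le2\tau$. For $k\ge1$, also $|\psi^{(k)}|\le C\tau^{1-k}$ and $|\Lambda^{(k)}|\le CT^k$. Since $T\le1/\tau$, this gives $\|D^kh_i\|\le CT\tau^{1-k}$.

The derivatives of $\Gamma_i$ vanish unless $\Sigma:=\sum_{j>i}S(4Tu_j)\le1$. A nonnegative function with bounded second derivative satisfies $(S')^2\le CS$, so $\|\nabla\Sigma\|\le CT$ on that set. The higher derivatives of $\Sigma$ are diagonal tensors with entries $O(T^k)$. Thus $\|D^k\Gamma_i\|\le CT^k\le C\tau^{-k}$, and the product rule proves (a).

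(b) On this set, no gate $\Gamma_i$ depends on the coordinates $j>k$, and $W(u_j)=0$ for those coordinates. For $i\ge k+2$, both $\Lambda(u_{i-1}-u_i)$ and $h_i$ vanish. For $i=k+1$ we have $\Gamma_i=1$ and $\psi(u_i)=0$, so this link contributes $\Lambda(u_k)$ to $F-B$. ∎

### C.3 The Bilevel Instance

**Embedding.** Let $U\in\mathbb R^{d\times n}$ have orthonormal columns $U_1,\dots,U_n$. Put $R=C_0T\sqrt n$ and $\zeta(w)=1-S(\|w\|/R)$, and define
$$\hat F(w)=\zeta(w)F(U^\top w)+\tfrac12\|w\|^2,\qquad\hat B(w)=\zeta(w)B(U^\top w).$$
By (6), the terms of $\nabla^2\hat F$ that contain derivatives of $\zeta$ have total norm at most $CT\sqrt n/R$. The first summand of $\hat F$ has gradient norm at most $CT\sqrt n$. For a large constant $C_0\ge14$, we conclude:

- $-CI\preceq\nabla^2\hat F\preceq CT^2I$, and $\hat F$ is convex in the convex version.
- $\hat F(0)-\inf\hat F\le452n$, because $\hat F(w)\ge\zeta(w)\Phi(U^\top w)$.
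- $\|\nabla\hat F(w)\|\ge\sqrt T$ if $\|w\|\ge R$ or $\langle U_n,w\rangle\le2$. The quadratic term dominates in the first case. When $\|w\|<R$, apply Lemma C.1 to $U^\top\nabla\hat F(w)=\nabla\Phi(U^\top w)$.
- $\hat B$ satisfies the bounds of Lemma C.2(a).

**Scaling.** Choose a large constant $C_1$, and then a small constant $c_0\le1$ with $c_0L\le1/(4C_1)$. Set
$$\gamma=\max\{c_0\rho,\ 1808\epsilon^2\},\qquad T_{\max}=\lfloor(4C_1\gamma)^{-1/2}\rfloor .$$
For small $\epsilon$ we have $T_{\max}\ge1$ and $T_{\max}\ge c\bar\theta$. For an integer $1\le T\le T_{\max}$, put
$$s=\epsilon\sqrt T,\quad r=C_1s,\quad\alpha=\frac{4\epsilon^2}{\gamma T},\quad\beta=\frac{2\epsilon}{\gamma\sqrt T},\quad\tau=\frac r\beta,\quad n=\Big\lfloor\frac{\gamma T}{1808\epsilon^2}\Big\rfloor .$$
Then $n\ge T$ and
$$\frac\alpha{\beta^2}=\gamma,\qquad\frac{\alpha T}\beta=2s,\qquad\tau=\frac{C_1\gamma T}2\le\frac1{8T},\qquad s^2\le\epsilon,\qquad n\ge cKT .$$
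If $\gamma=1808\epsilon^2$, then $n=T$ and we use the convex version. Define
$$\ell(x)=\alpha\hat F(x/\beta),\qquad H(x)=\alpha\hat B(x/\beta),\qquad Q(x,y)=y\big(1-S(|y|/r)\big)H(x),$$
$$f(x,y)=\ell(x)-H(x)+y,\qquad g(x,y)=\tfrac12y^2-Q(x,y).$$

**Lemma C.3.** *For small $\epsilon$, this problem has hyper-objective $\ell$ and satisfies Assumptions 5.1–5.3. Moreover, $\|\nabla\ell(x)\|\ge2\epsilon$ if $\|x/\beta\|\ge R$ or $\langle U_n,x/\beta\rangle\le2$.*

*Proof.* Lemma C.2(a) and the product rule give
$$\|D^kH\|\le Csr^{1-k},\qquad\|D^kQ\|\le Csr^{2-k}\qquad(0\le k\le3),\tag{7}$$
with $C$ independent of $C_1$. Thus $\|D^3Q\|\le C/C_1\le1$ and $\|D^2Q\|\le Cs\le1/2$. This gives the convexity and smoothness required of $g$.

Also $|H|\le r\le1$, and $Q=yH$ for $|y|\le r$. Hence $y^*(x)=H(x)$, so $|y^*(0)|\le1$ and $f(x,y^*(x))=\ell(x)$.

Next, $\nabla_yf=1$ and $\|\nabla^2f\|\le C\gamma T^2+Cs/r\le2$ for large $C_1$. The initial gap is at most $452\alpha n\le1$. Either $\ell$ is convex, or $\nabla^2\ell\succeq-Cc_0\rho I\succeq-\rho I$. The last claim follows from $\alpha\sqrt T/\beta=2\epsilon$. ∎

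### C.4 Proof of Theorem 5.7

**Oracles.** Return $\nabla f$ exactly. Answer each call concerning $g$ with the requested derivative of
$$\tfrac12y^2-\frac Ip\,Q(x,y),\qquad I\sim\mathrm{Bernoulli}(p),$$
using a fresh coin $I$. Take $p=p_1:=Cs^4\le1$ for gradient calls. Take $p=p_2:=\min\{1,Cs^2/\sigma^2\}$ for second-order calls, with $p_2=1$ if $\sigma=0$.

The answers are unbiased. By (7), $\|\nabla Q\|\le Cs^2$ and $\|\nabla^2Q\|\le Cs$. The variance of $I/p$ is $1/p-1$, so Assumption 5.4 and the matrix MSE bound hold. Say that a call is *active* if $I=1$.

**Each active call reveals at most one column.** Draw $U$ uniformly at random, with
$$d=n+\lceil48(N+M+1)nR^2/\tau^2\rceil.$$
Consider an auxiliary run of the algorithm with the same random seed and coins. It keeps a counter $k$, initially $0$. An active call first increases $k$ to $\min\{k+1,n\}$. Every call is then answered as if the columns $U_{k+1},\dots,U_n$ were zero.

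In this run, each query point and the output are determined by the seed, the earlier coins and the columns revealed so far. Given these, an unrevealed column is uniform on the unit sphere of a subspace of dimension at least $d-n$. For such a point $x$ with $\|x/\beta\|\le2R$, Chebyshev's inequality gives
$$\Pr\big[|\langle U_j,x/\beta\rangle|\ge\tau\big]\le\frac{4R^2}{(d-n)\tau^2}\qquad\text{for each unrevealed }j.$$
With probability at least $11/12$, none of these events occurs.

In that case Lemma C.2(b) shows that every auxiliary answer with $\|x/\beta\|\le2R$ equals the true answer. Answers with $\|x/\beta\|>2R$ do not depend on $U$. By induction, the auxiliary run and the true run coincide. If fewer than $n$ calls are active, then $U_n$ is still unrevealed at the end, and Lemma C.3 gives $\|\nabla\ell\|\ge2\epsilon$ at the output.

The expected number of active calls is at most $p_1N+p_2M$. If this is at most $n/4$, Markov's inequality bounds the success probability, averaged over $U$, by $1/12+1/4=1/3$. Some fixed $U$ then defeats the algorithm. Every achievable pair therefore has $p_1N+p_2M>n/4$, which implies
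$$N\epsilon^4T^2+M\min\Big\{1,\frac{\epsilon^2T}{\sigma^2}\Big\}\ \ge\ 2c_1KT\qquad\text{for all integers }1\le T\le T_{\max},\tag{8}$$
for a constant $c_1>0$.

**Choosing $T$.** If $N\le c_1K\epsilon^{-4}$, take $T=\lfloor\min\{T_{\max},\,c_1K\epsilon^{-4}/N\}\rfloor\ge1$. The first term of (8) is then at most $c_1KT$. Hence $M\ge c_1K\max\{T,\sigma^2/\epsilon^2\}$, which gives (3).

**The minimum gradient budget.** Take $T=1$, $g=y^2/2$ and $f=\ell$. Estimate $\nabla f$ by $\nabla(\ell-H)+(I/p)\nabla H$ with $p=C\epsilon^2$. By (7), the variance is at most $1$. Second-order calls now carry no information, so the same argument gives $pN>n/4$. Thus $N\ge cK\epsilon^{-2}$. ∎

## D Proof of Theorem 5.10

**Upper bound.** Lemmas B.1–B.3 require only that $\bar\rho\ge\max\{\rho,\epsilon^2\}$. Use them with $\bar\rho=\epsilon/4$, so that $\bar\theta=\Theta(\epsilon^{-1/2})$, and make the single call $x=\mathrm{Polish}(\mathcal S;0,\epsilon/2)$.

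Since $\ell$ is convex, $\phi=\phi_{0,\epsilon/2}$ is $\epsilon/2$-strongly convex. Also $\min\phi\le\min\ell+\epsilon/4$. Hence
$$\ell(x)-\min\ell\le\epsilon/4+\|\nabla\phi(x)\|^2/\epsilon .$$
Lemma B.2 gives $\mathbb E\|\nabla\phi(x)\|^2\le\epsilon^2/256$. Markov's inequality and the cost and truncation arguments of Section B.4 give the three budgets with $K=1$.

**Lower bound.** Use the convex version in Appendix C with $n=T$ and $\gamma=14\epsilon$, keeping the other definitions. Then $T_{\max}=\Theta(\epsilon^{-1/2})$ and the initial gap is at most $452\alpha T=O(\epsilon)$. The verification of the assumptions is otherwise unchanged.

We have $\hat F(w)\ge\|w\|^2/2$ and $\hat F(7\sum_iU_i)=24.5T$. So the minimizer of $\ell$ has norm at most $7\beta\sqrt T=1$.

If $\|w\|\ge R$, then $\hat F(w)\ge R^2/2\ge90T$. If $\|w\|<R$ and $\langle U_n,w\rangle\le2$, convexity and monotonicity of $\Lambda$ give $\hat F(w)\ge T\Lambda(5/T)\ge90T$. In either case,
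$$\ell(\beta w)-\min\ell\ge65\,\alpha T=\frac{260}{14}\,\epsilon>\epsilon .$$
The argument of Section C.4 now applies with $K=1$. ∎
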